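# PARAMETER SENSITIVITY: FROM $d$-SEPARATION TO PERCOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much the answer to a query can suffer from errors in the tables of a Bayesian network, given the topology and two local numbers per node. The worst-case expected log loss is exactly $\sum_v r_v\varepsilon_v$, where $\varepsilon_v$ is the error at node $v$ and $r_v$ is the probability that a randomized $d$-separation search reaches $v$. The formula holds for every dag, with all tables wrong at once, provided no observed node with an unobserved parent has an observed descendant. For other evidence it remains a lower bound, and we prove upper bounds with corrections that necessarily involve the domain sizes. One run of the search takes linear time.

## 1. INTRODUCTION

A Bayesian network on a dag $D=(V,E)$ assigns to each node $v$ a variable $X_v$, with $n_v$ possible values, and a table $p_v$ giving its distribution for each configuration of the parents $\pi(v)$. The tables $q_v$ that an analyst actually holds are elicited or estimated, and they differ from the true ones. There are therefore two distributions,

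$$P(x)=\prod_v p_v(x_v\mid x_{\pi(v)}),\qquad Q(x)=\prod_v q_v(x_v\mid x_{\pi(v)}).$$

Let $J$ and $L$ be disjoint sets of query nodes and observed nodes. The evidence comes from $P$, while the answer is computed from $Q$. The cost of this mismatch is the *loss*

$$\Lambda(J\mid L)=\mathbb E_P\log\frac{P(X_J\mid X_L)}{Q(X_J\mid X_L)},\tag{1}$$

which is the relative entropy between the correct and the computed posterior, averaged over the evidence.

Geiger, Verma and Pearl [1989], following Shachter [1988], determined which tables can affect the answer. They attach a dummy parent to every node and find, in linear time, the dummies that are not $d$-separated from $J$ by $L$. In a large network this test may retain nearly every table, and it does not rank those it retains. Experiments suggest that inaccurate tables often do little harm [Pradhan et al. 1996]. An analyst deciding where to spend effort needs to know *how much* each table can matter, and needs to know it before the tables are available.

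This paper answers that question. Describe each node by a *transmission* $\eta_v$, the fraction of a discrepancy at its parents that it can pass on, and an *error* $\varepsilon_v$, the discrepancy that it can add. Run the $d$-separation search from $J$, but let it move from a node $v$ to the parents of $v$ only with probability $\eta_v$. Moves toward the evidence always succeed. If $r_v$ is the probability that the search retains the table at $v$, then

$$\sup\Lambda(J\mid L)=\sum_v r_v\,\varepsilon_v .$$

The identity covers any dag in which background variables are observed at the roots and findings at the leaves. Its upper half contains both information percolation theorems of Polyanskiy and Wu [2017; 2020], with the same constants. It also gives error bounds for filtering that are independent of the time horizon and of the number of state variables. Its lower half shows that no better bound follows from the same information.

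## 2. TRANSMISSION, ERROR AND RELEVANCE

All domains are finite, logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. Descendants and ancestors are proper. If $\alpha$ is a distribution on parent configurations $u$, we write $\alpha p$ for the distribution $\sum_u\alpha(u)p(\cdot\mid u)$.

**Definition:** A pair of tables $(p,q)$ *admits transmission $\eta\in[0,1]$ and error $\varepsilon\in[0,\infty)$* if

$$\mathrm{KL}(\alpha p\,\|\,\beta q)\le\eta\,\mathrm{KL}(\alpha\|\beta)+\varepsilon\tag{2}$$

whenever $\mathrm{KL}(\alpha\|\beta)$ is finite.

Taking $\alpha=\beta$ to be a point mass shows that $q>0$ wherever $p>0$. Hence all losses below are finite.

Two standard quantities help to verify (2). The *contraction coefficient* $\kappa(p)$ is the least $\eta$ for which $(p,p)$ admits error $0$ [Ahlswede and Gács 1976]. The *Doeblin coefficient* is $\delta(p)=1-\sum_x\min_u p(x\mid u)$. We have $\delta(p)\le\eta$ exactly when $p=(1-\eta)\nu+\eta s$ for some table $s$ and some distribution $\nu$ that ignores the parents.

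**Lemma 1:** Inequality (2) holds in each of the following cases.

(a) $\eta\ge\kappa(p)$, and $p\le e^{\varepsilon}q$ entry by entry.

(b) $\eta\ge2\kappa(p)$, and $\sum_x p(x\mid u)^2/q(x\mid u)\le e^{\varepsilon}$ for every $u$.

(c) $p=(1-\eta)\nu+\eta s$ and $q=(1-\eta)\nu'+\eta s'$, where $\mathrm{KL}(\nu\|\nu')\le\varepsilon$ and $\mathrm{KL}(s(\cdot\mid u)\|s'(\cdot\mid u))\le\varepsilon$ for every $u$.

**Proof:** Put $a=\alpha p$, $b=\beta p$ and $b'=\beta q$, so that $\mathrm{KL}(a\|b')=\mathrm{KL}(a\|b)+\mathbb E_a\log(b/b')$. In case (a) the last term is at most $\varepsilon$. In case (b), Jensen's inequality and the joint convexity of $y^2/z$ give

$$\mathbb E_a\log\frac b{b'}-\mathrm{KL}(a\|b)=\mathbb E_a\log\frac{b^2}{ab'}\le\log\sum_x\frac{b(x)^2}{b'(x)}\le\varepsilon .$$

In case (c), convexity bounds $\mathrm{KL}(a\|b')$ by $(1-\eta)\mathrm{KL}(\nu\|\nu')+\eta\,\mathrm{KL}(\alpha s\|\beta s')$, and the chain rule gives $\mathrm{KL}(\alpha s\|\beta s')\le\mathrm{KL}(\alpha\|\beta)+\varepsilon$. □

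Case (c) with $q=p$ shows that $\kappa(p)\le\delta(p)$. With $\eta=1$ it applies to arbitrary tables, the error being the largest relative entropy between corresponding rows. In case (b) the error is quadratic in a small relative perturbation of the entries.

We turn to the graphical notions. Let $D_L$ be the dag obtained from $D$ by deleting every link that leaves a node of $L$.

**Definition:** Declare each node $v$ *open* with probability $\eta_v$, independently, and *closed* otherwise. Let $R$ be the smallest set that contains $J$ and obeys two rules:

- **(up)** If $v\in R$ is open, then its parents in $D_L$ belong to $R$.
- **(down)** If $v\in R$, then every node of $L$ that is a descendant of $v$ in $D_L$ belongs to $R$.

The *relevance* of $v$ is $r_v=\Pr(v\in R)$.

Rule (down) ignores whether nodes are open, and it does not add the nodes passed on the way. For example, in

$$j\leftarrow u\rightarrow h\rightarrow l\leftarrow g\leftarrow k,\qquad J=\{j\},\quad L=\{l\},$$

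we have $r_j=1$, $r_u=r_l=\eta_j$, $r_h=r_g=\eta_j\eta_l$ and $r_k=\eta_j\eta_l\eta_g$. The transmission of $h$ does not appear, although $h$ lies on the only trail from $k$ to $j$.

When all nodes are open, $R$ is the set of tables retained by Geiger, Verma and Pearl, in the form given by Shachter [1998]. So if all transmissions are positive, their test reports whether $r_v>0$.

**Definition:** The evidence set $L$ is *non-interfering* if no node of $L$ has, in $D$, both a parent outside $L$ and a descendant in $L$.

## 3. THE MAIN RESULTS

**Theorem 2:** Let $D$ be a dag, let $J$ and $L$ be disjoint with $L$ non-interfering, and let $\eta_v\in(0,1]$ and $\varepsilon_v\ge0$ be given for every node. Over all pairs of networks on $D$ whose tables admit these transmissions and errors,

$$\sup\Lambda(J\mid L)=\sum_v r_v\varepsilon_v .$$

We prove the two inequalities separately, each for arbitrary $L$. Every node of $R\cap L$ has a parent outside $L$. For non-interfering evidence the product in Theorem 3 can therefore be taken to be $1$, and Theorem 2 follows from Theorems 3 and 4(i).

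**Theorem 3 (soundness):** Let $L$ be arbitrary, and suppose the tables at each $v$ admit $\eta_v$ and $\varepsilon_v$. For $l\in L$ choose $d_l\ge1$, with $d_l\ge n_l$ if $l$ has a descendant in $L$. Then

$$\Lambda(J\mid L)\le\mathbb E\Big[\prod_{l\in R\cap L}d_l\cdot\sum_{v\in R}\varepsilon_v\Big].\tag{3}$$

**Proof:** Losses are nonnegative, and for disjoint sets they satisfy the chain rule

$$\Lambda(A\cup B\mid C)=\Lambda(B\mid C)+\Lambda(A\mid B\cup C).\tag{4}$$

We use induction, over all dags and queries, on $|V\setminus L|$ plus twice the number of nodes of $L$ that have a parent. If $J$ is empty, both sides of (3) vanish. Otherwise there are two cases.

*Case 1: some $l\in L$ is a descendant, in $D_L$, of a node of $J$.* Then $l\in R$ always. We move $l$ from the evidence to the query.

Suppose first that $l$ has no descendant in $L$. By (4),

$$\Lambda(J\mid L)\le\Lambda(J\cup\{l\}\mid L\setminus\{l\}).$$

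The new query has the same set $R$. Indeed, the restored links out of $l$ lead to no observed node, and rule (up) can use them only to add $l$, which is already present. The induction measure has dropped by one, and $d_l\ge1$, so (3) follows.

Suppose next that $l$ has a descendant in $L$. Add an observed root $l^*$, uniform on the domain of $l$ in both networks, and let the children of $l$ read $l^*$ in place of $l$. The new node has error $0$. Denote the new distributions by $P^*,Q^*$ and their loss by $\Lambda^*$.

On configurations with $x_{l^*}=x_l$ we have $P^*=P/n_l$ and $Q^*=Q/n_l$. For such evidence both posteriors are unchanged. All other evidence contributes nonnegatively to $\Lambda^*$. Thus, with $L'=(L\setminus\{l\})\cup\{l^*\}$,

$$\Lambda(J\mid L)\le n_l\,\Lambda^*(J\mid L\cup\{l^*\})\le d_l\,\Lambda^*(J\cup\{l\}\mid L').$$

Deleting the links that leave $L'$ gives $D_L$ together with the isolated node $l^*$, so $R$ is again unchanged. No old node has gained a descendant. Hence the remaining numbers $d$, together with $d_{l^*}=n_l$, satisfy the hypothesis. The measure has dropped by one, and the induction hypothesis gives (3).

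*Case 2: no such $l$ exists.* Then no node of $J$ has a descendant in $L$ in the dag $D$ either, since a directed path from $J$ to $L$ lies in $D_L$ up to its first observed node. Let $v$ be the last node of $J$ in a topological order, and put

$$J_0=J\setminus\{v\},\qquad J_1=J_0\cup(\pi(v)\setminus L).$$

The set $J_0\cup L$ contains no descendant of $v$. Given a value $y$ of $X_{J_0\cup L}$, the two conditional distributions of $X_v$ are therefore $\alpha_yp_v$ and $\beta_yq_v$, where $\alpha_y$ and $\beta_y$ are the conditional distributions of $X_{\pi(v)}$ under $P$ and $Q$. By (4), the $P$-average of $\mathrm{KL}(\alpha_y\|\beta_y)$ is $\Lambda(J_1\mid L)-\Lambda(J_0\mid L)$. Averaging (2) and using (4) once more, we obtain

$$\Lambda(J\mid L)\le\varepsilon_v+(1-\eta_v)\Lambda(J_0\mid L)+\eta_v\Lambda(J_1\mid L).\tag{5}$$

Delete $v$ and its descendants. This changes neither loss on the right, and it lowers the measure. Let $R_0$ and $R_1$ be the sets generated from $J_0$ and $J_1$ in the smaller dag. Then $R=\{v\}\cup R_0$ if $v$ is closed, and $R=\{v\}\cup R_1$ if $v$ is open. Apply the induction hypothesis to both losses on the right of (5). Since the product in (3) is at least $1$, the term $\varepsilon_v$ is covered as well. □

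For the converse we must realize every route of the search at once, including descents through nodes that were closed and transmitted nothing. We give the evidence a second, unlikely explanation. An error in a table will make $Q$ prefer that explanation, and so misjudge all the unobserved ancestors of an observed node.

**Theorem 4 (completeness):** Let $L$ be arbitrary and let all $\eta_v$ be positive. There are domains, depending only on $V$, on which the following hold.

(i) For every error vector $(\varepsilon_v)$, the supremum of $\Lambda(J\mid L)$ over pairs satisfying Lemma 1(c) at each node is at least $\sum_v r_v\varepsilon_v$.

(ii) For every $\theta<1$ there is a constant $C$ such that, for every $(\varepsilon_v)$, some pair with $\delta(p_v)\le\eta_v$ and $p_v\le e^{\varepsilon_v}q_v$ has $\Lambda(J\mid L)\ge\theta\sum_v r_v\varepsilon_v-C$.

**Proof:** The tables will ignore observed parents, so throughout this proof parents, ancestors and descendants refer to $D_L$. Fix $\gamma\in(0,1)$ and $\tau\in(0,1]$.

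*The networks.* A *report* is a subset of $V\times\{0,1\}$. Every variable takes as its value a report or one of two symbols, $\star$ and $\bot$. Each node $v$ makes the following independent choices.

- It is open with probability $\eta_v$.
- It draws a *mark* $m_v\in\{0,1\}$. The probability of $m_v=1$ is $\tau$ under $P$ and $\tau e^{-\varepsilon_v/\tau}$ under $Q$.
- If it has no parents, it tosses an *alarm coin*, which succeeds with probability $\gamma$.

A node without parents is *alarmed* if it is open and its alarm coin succeeds. A node with parents is alarmed if it is open and all its parents have value $\star$. The value of $v$ is set by the first of these rules that applies.

1. If $v$ is alarmed, its value is $\star$ when $v\notin L$, and a uniformly random report when $v\in L$.
2. If $v$ is closed, its value is $\{(v,m_v)\}$.
3. If all parents hold reports, its value is the union of these reports and $\{(v,m_v)\}$.
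4. Its value is $\bot$.

The two networks differ only in the probabilities of the marks. The relative entropy between the two distributions of $m_v$ is at most $\tau\cdot\varepsilon_v/\tau=\varepsilon_v$, because the outcome $0$ contributes a nonpositive term. A closed node ignores its parents. By data processing, the tables therefore satisfy Lemma 1(c), and $\delta(p_v)\le\eta_v$. When $\tau=1$ we also have $p_v\le e^{\varepsilon_v}q_v$.

*The computed posterior.* Let $G$ be the event that no alarm coin succeeds. Fix an outcome in $G$, with values $x$, marks $m$, and set $R$ determined by its open nodes. No node is alarmed. Each $x_t$ is a report that lists, with their marks, exactly the nodes generated from $\{t\}$ by rule (up).

Consider any second outcome with the same values on $J\cup L$. We claim that it has the same marks on $R$. Two facts about the second outcome follow by induction along a topological order.

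- (F1) All ancestors of an alarmed node are alarmed.
- (F2) If a node is not alarmed and holds a report, then every node listed in that report is not alarmed and has the listed mark.

For (F2), recall that parents are unobserved, so a parent holding a report is not alarmed.

Let $S$ be the set of nodes listed in $x_t$ for some $t\in J\cup L$ that is not alarmed in the second outcome. By (F2), the nodes of $S$ are not alarmed in that outcome, and their marks agree in the two outcomes. The nodes of $J$ are unobserved and hold reports, so they are not alarmed and $J\subseteq S$. The set $S$ obeys rule (up) for the first outcome, because each list $x_t$ does. It also obeys rule (down): an observed descendant of a node of $S$ is not alarmed, by (F1), and it is listed in its own report. Thus $R\subseteq S$, which proves the claim. Consequently

$$Q(x_J,x_L)\le\exp\Big(-\sum_{v\in R}m_v\varepsilon_v/\tau\Big).$$

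On the other hand, $x_L$ is produced whenever all nodes are open, all alarm coins succeed, and each $l\in L$ happens to draw $x_l$. So $Q(x_L)\ge\prod_v(\eta_v\gamma4^{-|V|})$. Call this product $e^{-c}$, and note that $c$ depends on neither $\tau$ nor the errors. On $G$ we have shown that

$$-\log Q(X_J\mid X_L)\ge\sum_{v\in R}m_v\varepsilon_v/\tau-c.\tag{6}$$

*The loss.* All expectations are now under $P$. Let $B$ be the event that $G$ holds and some mark equals $1$, and put $\mu=P(B)\le|V|\tau$. Let $N$ be the number of values of $X_J$, and let $Y$ be the logarithm in (1). Since $\mathbb E[1/P(X_J\mid X_L)]\le N$ and $\mathbb E[e^{-Y}]\le1$, Jensen's inequality gives

$$\mathbb E[\mathbf 1_B\log P(X_J\mid X_L)]\ge-\mu\log(N/\mu),\qquad\mathbb E[\mathbf 1_{B^c}Y]\ge(1-\mu)\log(1-\mu)\ge-\mu .$$

The sum in (6) vanishes on $G\setminus B$. Moreover $G$, $R$ and the marks are independent. Combining these facts,

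$$\Lambda(J\mid L)\ge(1-\gamma)^{|V|}\sum_v r_v\varepsilon_v-\mu\big(c+1+\log(N/\mu)\big).$$

For (i), let $\tau\to0$ and then $\gamma\to0$. For (ii), take $\tau=1$, choose $\gamma$ with $(1-\gamma)^{|V|}\ge\theta$, and put $C=c+2+\log N$. □

For interfering evidence, (3) exceeds the lower bound by the factors $d_l$. The next theorem replaces them by an additive term.

**Theorem 5:** Let $L$ be arbitrary. If $\delta(p_v)\le\eta_v$ and $p_v\le e^{\varepsilon_v}q_v$ for all $v$, then

$$\Lambda(J\mid L)\le\sum_v r_v\big(\varepsilon_v+\log(2n_v)\big).$$

**Proof:** Write $p_v=(1-\eta_v)\nu_v+\eta_vs_v$. Generate $X$ by choosing the open nodes, and then using $s_v$ at open nodes and $\nu_v$ at closed ones. Put $w_v=\eta_vs_v(X_v\mid X_{\pi(v)})$ if $v$ is open, and $w_v=(1-\eta_v)\nu_v(X_v)$ if it is closed.

Fix an outcome. Let $A$ consist of $L\setminus R$ and its ancestors in $D_L$. By rule (down), $A$ is disjoint from $R$. The tables of $A$ involve only variables in $A\cup L$. Let $Z$ be the sum of $\prod_{v\in A}q_v$ over the values of $A\setminus L$, with the evidence fixed at $X_L$.

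First, $Q(X_L)\le Z$. To see this, bound the factors of $L\cap R$ by $1$ and sum out the unobserved nodes outside $A$ in reverse topological order.

Second, consider any configuration that agrees with $X$ on $R\cup L$. Its factor at $v\in R$ is at least $e^{-\varepsilon_v}w_v$, because all parents of an open node of $R$ lie in $R\cup L$. Insert these bounds and sum over such configurations. The nodes outside $A\cup R$ are unobserved and sum out, which leaves

$$Q(X_J,X_L)\ge Z\prod_{v\in R}e^{-\varepsilon_v}w_v .$$

Hence

$$\Lambda(J\mid L)\le\mathbb E[-\log Q(X_J\mid X_L)]\le\sum_v\mathbb E\big[\mathbf 1_{v\in R}\,(\varepsilon_v-\log w_v)\big].$$

Whether $v\in R$ does not depend on whether $v$ is open. The factor $\eta_v$ or $1-\eta_v$ in $w_v$ therefore contributes at most $r_v\log2$. Given the open nodes and $X_{\pi(v)}$, the negative logarithm of the other factor has as its mean an entropy, which is at most $\log n_v$. □

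By Theorems 4(ii) and 5, the relevances are the exact rates at which the loss can grow with entrywise errors, for *every* evidence set. That is, on sufficiently large fixed domains, a bound $\sum_v c_v\varepsilon_v+\text{constant}$ holds under the hypotheses of Theorem 5, with positive $\eta_v$, if and only if $c_v\ge r_v$ for all $v$.

Some dependence on the domain sizes is unavoidable when the evidence interferes. Consider

$$j\rightarrow l_1\leftarrow u\rightarrow l_2\leftarrow k,\quad\text{with the additional link } l_1\rightarrow l_2,$$

where $J=\{j\}$ and $L=\{l_1,l_2\}$. Let $X_j$ be a bit that equals $1$ with probability $\gamma$, and let $X_u$ be uniform on $N$ values. Node $l_1$ is open with probability $\eta$. It copies $X_u$ if it is open and $X_j=1$, and is uniform otherwise. The bit $X_{l_2}$ equals $1$ exactly when $X_k=0$ or $X_u=X_{l_1}$.

The only wrong table is at $k$, where $P(X_k=0)=1$ and $Q(X_k=0)=1/N$. Thus $\varepsilon_k=\log N$, and $r_k=\eta$ when all other transmissions are $1$. Under $P$ we always observe $X_{l_2}=1$. For any such evidence,

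$$Q(X_j=0,x_L)\le2/N^2,\qquad Q(X_j=1,x_L)\ge\gamma\eta/N .$$

So $\Lambda\ge(1-\gamma)\log(\gamma\eta N/2)-\log2$, and $\Lambda/\varepsilon_k$ can be brought arbitrarily close to $1$, however small $\eta$ is. Without the link $l_1\to l_2$, Theorem 2 would bound this ratio by $\eta$. A link that lies on no active trail can thus change the worst-case sensitivity. We leave open the exact supremum for interfering evidence with unrestricted domains.

The relevances can be estimated without consulting any table.

### Algorithm 1

**Input:** A dag $D$, disjoint sets $J$ and $L$, and transmissions $\eta_v$.

**Output:** One sample of $R$.

(i) Delete the links leaving $L$, and label the nodes of $J$ *reached*.

(ii) When a node $v$ is first labeled reached, label it *swept*. With probability $\eta_v$, also label all its parents reached.

(iii) When a node is first labeled swept, label its children swept. If the node belongs to $L$, label it reached.

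(iv) When no new label can be assigned, return the reached nodes.

The swept nodes are exactly the reached nodes and their descendants in $D_L$. Hence step (ii) implements rule (up) and step (iii) implements rule (down). After step (i) each link is examined at most twice, so a run takes time $O(|V|+|E|)$. By Hoeffding's inequality, $m$ runs estimate all the $r_v$ to within $a$, except with probability $2|V|e^{-2ma^2}$. Exact computation is #P-hard, because the case $L=\varnothing$ includes two-terminal reliability of acyclic graphs [Provan 1986].

This gives a rule for elicitation. Suppose the tables in a set $M$ are obtained exactly and all others are replaced by uniform tables. Lemma 1(a) applies to the latter with $\varepsilon_v=\log n_v$. For non-interfering evidence and any $\eta_v\ge\kappa(p_v)$, the loss is then at most $\sum_{v\notin M}r_v\log n_v$.

The same numbers bound sensitivity to the values of variables. Below, $I$ denotes mutual information and $H$ denotes entropy.

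**Corollary 6:** Let $L$ be non-interfering, let $K$ be a set of roots disjoint from $J\cup L$, and take $\eta_v=\kappa(p_v)$. Then $I(X_J;X_K\mid X_L)\le\sum_{k\in K}r_kH(X_k)$.

**Proof:** Apply Theorem 3 with $P(\cdot\mid x_K)$ as the true network and $P$ as the assessed one. They differ only at $K$, with errors $-\log p_k(x_k)$. Average over $x_K$. □

Our last example concerns filtering. Let the unobserved nodes lie in layers $0,\dots,T$, with links only from one layer to the next. Each has at most $\Delta\ge1$ parents, at most $\Delta$ unobserved children, and transmission at most $\eta$. Each also has one observed child, which has no other links and may be noiseless.

**Corollary 7:** Suppose $\rho=4\Delta^2\eta<1$. Let $e_s$ bound the errors of the nodes in layer $T-s$ and of their observed children. Then every node $j$ of layer $T$ satisfies

$$\Lambda(\{j\}\mid L)\le\frac2{1-\rho}\sum_{s=0}^T\rho^se_s .$$

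**Proof:** Give the observed nodes transmission $1$. An observed node then lies in $R$ exactly when its parent does. An unobserved node of $R$ is joined to $j$ by a walk through unobserved nodes in which every step to a parent starts at an open node. By erasing loops we may assume that the walk repeats no node.

A walk that ends in layer $T-s$ has $m\ge s$ steps to parents and $m-s$ steps to children. There are at most $(2\Delta)^{2m}$ such walks, and each has its required nodes open with probability at most $\eta^m$. The relevances of the unobserved nodes in that layer therefore sum to at most $\rho^s/(1-\rho)$. Now apply Theorem 3. □

The bound depends on neither the width of the layers nor the domain sizes, it stays bounded as $T$ grows if the errors do, and it allows zeros in the tables. Boyen and Koller [1998] use contraction of relative entropy to bound the error in the joint distribution of a whole layer. Rebeschini and van Handel [2015] obtain local stability bounds for every observation sequence, under upper and lower bounds on the transition densities. Corollary 7 holds on average over the observations and needs no such two-sided bounds.

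The closest earlier work is on information percolation, a method begun by Evans and Schulman [1999]. Polyanskiy and Wu [2017, Theorem 5] treat a dag with one source and no evidence. For finite domains, their result is Theorem 3 with $L=\varnothing$ and a single erroneous root. Polyanskiy and Wu [2020, Theorem 2] treat independent variables with one layer of observed children, which is a special case of Corollary 6. Abbe and Boix-Adserà [2020] proved a related bound independently.

Our proof of soundness builds on theirs. Inequality (5) without its error term is the recursion of Polyanskiy and Wu, and their second paper also processes observations as a search meets them. The fact that conditioning cannot increase relative entropy on average was used by Boyen and Koller. What is new here is the asymmetric search that handles unobserved layers together with evidence, the treatment of simultaneous errors in all tables, and the proof that the resulting bound is exact.

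In the sensitivity literature, Henrion [1987] observed that predictive links dilute errors while diagnostic reasoning can amplify them. Rules (up) and (down) give this asymmetry an exact form. Chan and Darwiche [2005] bound the change in a posterior for every value of the evidence, but their bound does not decay with distance from the altered table. Leonelli, Smith and Wright [2024] bound the propagation of marginal errors along a junction tree. They also score the influence of a node by products of link strengths along active trails, as do Rajput and Kumar [2026]. Theorem 2 shows that such products cannot bound worst-case sensitivity to parameters. In the example of Section 2, making $h$ almost independent of its parent gives no protection against an error at $k$.
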